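# The Limits of Information Flow: Sharp Bounds for Flow Networks in Incomplete Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Information Flow Networks (IFlowNets) choose early actions from a few numbers that summarize later play. We determine how much can be gained by enlarging these summaries and recomputing them. Cut a zero-sum game into a trunk and any number of subgames, each with at most $n\ge3$ infostates at its roots. Let every subgame emit an arbitrary $b$-bit flow in each of $r$ sweeps, and put $\delta=b^{-2/(n-2)}$. Up to logarithms and factors polynomial in $r$, the best worst-case exploitability is

$$\delta\cdot\min\{1,W\delta\}^{\,1-2^{1-r}},$$

where $W$ measures how much the players' moves branch on the way to the subgames. One sweep attains $\delta$. Further sweeps can at most square this error when $W$ is bounded, and they leave its exponent unchanged when $W$ is unbounded. The lower bound holds for randomized methods with unlimited computation. The matching construction is deterministic.

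## 1 Introduction

Adversarial flow networks (AFlowNets) compute strategies in complete information games from flows that pass from the leaves to the root (Jiralerspong et al., 2024). Artman, Di and Perkins (2026) carry this idea to incomplete information. Their IFlowNets aggregate flows over infostates through generalized expected detailed balance (GEDB) constraints. They report exploitability 0.087 in Kuhn poker and 1.287 in Leduc poker, and they suggest varying the reward transformation and branching factor to reach other equilibria. One could also use vector-valued flows, or recompute the flows as beliefs change. We ask how far all these changes can go.

It is known that one value per history does not summarize a subgame. Brown et al. (2018) therefore attach several values to each history, and Kovařík et al. (2023) study values as functions of beliefs. The CFR-D algorithm of Burch et al. (2014) instead iterates, and its $O(r^{-1/2})$ guarantee grows with the trunk. These works do not determine how large a summary must be.

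The closest lower bounds we know concern distributed optimization. For linear programs with $m$ constraints in fixed dimension, Assadi et al. (2019) show that $r$ rounds cost about $m^{\Theta(1/r)}$ communication, so interaction drives the exponent to zero. The bounds of Vempala et al. (2020) and Ghadiri et al. (2024) concern total communication and depend on the total dimension. Arjevani and Shamir (2015) prove round lower bounds for a restricted class of algorithms, using high-dimensional local functions. Here each subgame has a constant-size interface, but the number of subgames is unrestricted. The exponent then stays bounded away from zero. We make three contributions.

1. We prove a lower bound for every way of exchanging flows between a trunk and its subgames. It covers the GEDB recurrence, tabular trajectory balance training and CFR-D.
2. We construct flows that attain the bound, with no dependence on the size of the game beyond $n$ and $W$.
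3. We obtain the exact exponent of the flow size for every fixed number of sweeps. For one sweep it is the classical exponent of polytope approximation. To our knowledge, the exponents for several sweeps and their saturation are new.

## 2 Background & Notation

Games are finite, two-player and zero-sum, with perfect recall. Player 1 has utility $u\in[-1,1]$, and the value of the game is $v$. The *exploitability* of a strategy $P_1$ is $v-\min_{P_2}u(P_1,P_2)$.

As in Burch et al. (2014), the game is cut into a *trunk* and disjoint *subgames* $S$. A subgame is a forest closed under descendants and infostates. Both players are told when $S$ begins. At that moment Player 1 is in a *root infostate* $I$ and Player 2 is in a root infostate $J$. A root infostate determines its owner's earlier moves and is remembered afterwards. Each subgame has at most $n$ root infostates, counting both players.

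Let $P_{env}(h)$ be the product of the chance probabilities along a history $h$, all taken to be positive. Put

$$K_S(I,J)=\sum_{h\in I\cap J}P_{env}(h),\qquad m_S=\sum_{I,J}K_S(I,J).$$

The *width* of the cut is $\sum_S m_S$. This is the expected number of root histories that remain reachable once all chance outcomes are fixed. If at most $D$ player moves with at most $A$ actions each precede any subgame, then the width is at most $A^D$, however much chance branches.

Constants $c,C>0$ depend only on $n$ and may change between lines. Logarithms are in base 2, $\|\cdot\|$ is the Euclidean norm, and $t_-=\max\{-t,0\}$. Absolute values, maxima and inequalities of vectors are coordinatewise.

### 2.1 Review of Flow Networks as Sweeps

Appendix A recalls how IFlowNets are solved and trained, and places them in the model below.

## 3 Methodology

The argument has two parts.

1. Some games permit a sweep to improve an error $\Delta$ only to about $\delta\sqrt{W\Delta}$.
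2. Every game permits this improvement, provided that each subgame measures its approximation error in a suitable norm.

The fixed point of this recurrence is $W\delta^2$, which explains the saturation.

### 3.1 Generalizing Flows over Infostates

**Generalization #1: Arbitrary Flows.** The tree, the infostates, the chance probabilities, the trunk utilities and a random seed are public. The flow of a subgame may be any $b$-bit function of its own utilities and the public data.

**Generalization #2: Repeated Sweeps.** In each of $r$ sweeps, all subgames emit their flows simultaneously, and these flows become public. Afterwards, Player 1's trunk policy is computed from the public data. The policy inside $S$ may also use the utilities of $S$.

We call this an *$(r,b)$-flow scheme*. It restricts neither computation nor the information sent forward to the subgames. Let $\mathrm{Err}(n,W,r,b)$ be the infimum, over these schemes, of the worst expected exploitability on games of width at most $W$. Throughout, $n\ge3$, $1\le W\le\infty$, $r\ge1$, $b\ge2$, and

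$$\delta=b^{-2/(n-2)},\qquad \Lambda=\delta\min\{1,W\delta\}^{1-2^{1-r}}.$$

**Theorem 1** (*Repeated Sweeps Saturate.*) We have

$$\mathrm{Err}(n,W,r,b)\ge\frac{c\,\Lambda}{(r\log b)^C}
\qquad\text{and}\qquad
\mathrm{Err}(n,\infty,r,b)\ge\frac{c\,(r^3b)^{-2/(n-2)}}{r\log^3(rb)}.$$

Both bounds hold even if each subgame is a single decision by Player 2, at one infostate with $n-1$ histories. (See Appendices B.1–B.3.)

A subgame can store more than $b$ binary facts, one for each of many beliefs, with each fact worth about $\delta$. We chain subgames in levels, so that the facts at one level name the relevant belief at the next.

The difficulty is that Player 1 can mix right and wrong beliefs. Mixing conceals information and can earn a constant amount, which overwhelms incentives of size $\delta$. We therefore scatter the beliefs randomly over many subgames. A level reached with probability $\lambda$ then has incentives of size $\delta\lambda$. Mixing pays only after a collision, so it earns about $\lambda^2/W$. To keep this below the previous level's incentive $\Delta$, we take $\lambda\approx\min\{1,\sqrt{W\Delta}\}$.

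### 3.2 Certificate Flows

A *certificate* records Player 1's probabilities of playing to each root infostate, together with the payoffs that some continuation guarantees against each root infostate of Player 2. This is essentially the summary used by Burch et al. (2014). Our flows are lists of certificates, which the trunk combines as in Dantzig and Wolfe (1960). The new step is how each list is chosen.

**Lemma 2** (*Nearly Orthogonal Sets Admit Small Dual Norms.*) Let $m_S>0$ satisfy $\sum_Sm_S\le W<\infty$. Let $\mathcal U,\mathcal V$ be nonempty compact sets of tuples $(U_S)$ and $(V_S)$, where $U_S,V_S\in\mathbb R^{n_S}$, $n_S\le n$, and $\|U_S\|^2,\|V_S\|^2\le n$. Suppose that every pair in $\mathcal U\times\mathcal V$ satisfies

$$\sum_Sm_S|\langle U_S,V_S\rangle|\le\Delta.$$

For each $\eta\in(0,1]$ there are symmetric matrices $H_S$, with eigenvalues in $[\eta/\sqrt{n+1},\sqrt{n+1}/\eta]$, such that every pair satisfies

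$$\sum_Sm_S\big(U_S^\top H_SU_S+V_S^\top H_S^{-1}V_S\big)\le2n\sqrt{W(\Delta+3W\eta^2)}.$$

(See Appendix B.4.)

We apply the lemma to the primal and dual solutions that earlier flows have not excluded. Each subgame then approximates its certificates in the norm defined by $H_S$.

**Theorem 3** (*Certificate Flows Attain the Bound.*) A deterministic $(r,b)$-flow scheme has exploitability at most $C\Lambda\log^8b$ on all games of width at most $W$. (See Appendices B.5–B.7.)

Running the scheme for both players doubles $b$ and gives an approximate Nash equilibrium.

## 4 Consequences

**Complete Information.** If each subgame has one root history, then $n=2$. Each subgame can report its value, so one sweep and $O(\log(1/\varepsilon))$ bits give exploitability $\varepsilon$.

**Incomplete Information.** For $n\ge3$, Theorems 1 and 3 show that the necessary and sufficient flow size is $b=\varepsilon^{-\gamma+o(1)}$, with $\gamma$ as follows.

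| Sweeps $r$ | Fixed width | Unbounded width |
|---|---|---|
| $1$ | $(n-2)/2$ | $(n-2)/2$ |
| $2$ | $(n-2)/3$ | $(n-2)/2$ |
| $3$ | $2(n-2)/7$ | $(n-2)/2$ |
| any fixed $r$ | $(n-2)/(4-2^{2-r})$ | $(n-2)/2$ |
| $r\to\infty$ with $r=\varepsilon^{-o(1)}$ | $(n-2)/4$ | $(n-2)/2$ |

Two indistinguishable histories per subgame already force a polynomial cost. With polylogarithmically many sweeps, they require $\varepsilon^{-1/4+o(1)}$ bits even at width one.

## 5 Discussion & Conclusion

No reward transformation, branching factor or balance constraint within this model recovers the economy of complete information. Either the flow size or the number of sweeps must be polynomial in $1/\varepsilon$. A subpolynomial number of sweeps can at best reduce the required flow size to its square root.

These are worst-case statements. The hard games are large and depend on $r$ and $b$, so they do not preclude convergence on a fixed benchmark. Theorem 3 bounds information, and we do not claim that its scheme is computationally efficient. The exact polynomial dependence on $r$ remains open.

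## Appendix A. Review of Flow Networks as Sweeps

Artman et al. solve the GEDB constraints by a recurrence that starts from $F_i(z)=R_i(z)$ at terminal histories and moves toward the root. The trunk sees a subgame only through the flows at its roots. Reward transformations, branching factors and $P_{env}$ are public. At any finite precision, the recurrence is therefore a one-sweep scheme with a constant number of values per root history.

Trajectory balance training minimizes a squared log-ratio along sampled trajectories. This residual is a trunk term plus a subgame term. Suppose that the trunk and the subgames have separate parameters, as tabular policies do, and that trajectories are sampled on-policy or uniformly from a replay buffer. The gradient for the trunk and the normalizing constant needs only the summed residuals of the trajectories through each root history. Each subgame can update its own parameters. Thus $r$ gradient steps, with these sums sent at finite precision, form an $r$-sweep scheme. If weights are shared between subgames, $b$ must also accommodate their gradients.

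An iteration of CFR-D is likewise one sweep, in which each subgame reports its root counterfactual values.

## Appendix B. Technical Appendices

### B.1 The Hard Games

**Parameters.** Put $k=n-1$ and

$$\ell=\lceil C_0\log(rb)\rceil,\qquad N=16r^3\ell b,\qquad \sigma=c_0N^{-2/(n-2)}.$$

For a small constant $c_0\le1/2$, a grid supplies probability vectors $\xi^1,\dots,\xi^N\in\mathbb R^k$ with $\|\xi^s-\xi^t\|^2\ge4\sigma$ for $s\ne t$.

Let $w=\lfloor\min\{W,1/\sigma\}\rfloor$ and $\rho=w\sigma\le1$. For each level $j=1,\dots,r$, set

$$\sigma_j=\sigma,\qquad Q_j=\big\lceil2r\ell\,\rho^{-(1-2^{1-j})}\big\rceil,\qquad M_j=wQ_j.$$

Level $j$ has $Q_j$ *blocks*, each block has $w$ *buckets*, and each bucket has $N$ *cells*. Level 0 has a single block, bucket and cell, with $Q_0=1$ and $\sigma_0=1/2$. The $Q_j$ are nondecreasing, and

$$\frac r{wQ_j^2}\le\frac{\sigma_i}{\ell Q_i}\qquad(0\le i<j\le r).\tag{1}$$

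For $i=0$, this follows from $Q_j\ge2r\ell$. For $i\ge1$, it follows from $Q_j^2\ge4r^2\ell^2\rho^{-(2-2^{1-i})}\ge r\ell Q_i/\rho$.

**Pointers.** Let $\Omega_{j-1}=[M_jN]$ for $1\le j\le r$. Let $\Omega_r=[2]$, and let $\Omega_{-1}$ be a singleton. Since $M_jN\le4r\ell N/\sigma\le4r\ell N^3/c_0$, a large constant $C_0$ lets us encode each of these sets injectively in $\ell$ bits.

A *layout* $\phi_j$ is a bijection from $\Omega_{j-1}$ to the (bucket, cell) pairs of level $j$. The layout $\phi_0$ is unique. The hidden input consists of one table

$$T_{\phi_{\le j}}:\Omega_{j-1}\to\Omega_j$$

for each $j\in\{0,\dots,r\}$ and each sequence of layouts $\phi_{\le j}$. Along a sequence of layouts, the *true pointers* are $\omega_j^*=T_{\phi_{\le j}}(\omega^*_{j-1})$.

**Subgames.** There is a subgame $S=(j,\phi_{\le j},\mu,d,a)$ for each level $j$, layout sequence $\phi_{\le j}$, bucket $\mu$, position $d\in[\ell]$ and bit $a$. For a cell $s$, set $\theta_s=1$ if bit $d$ of $T_{\phi_{\le j}}(\phi_j^{-1}(\mu,s))$ differs from $a$, and set $\theta_s=0$ otherwise.

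Player 1 has a private type $I\in[k]$. Player 2 chooses a cell $s$, and the utility is a perturbed Brier (1950) score,

$$g^s_I=\tfrac14\|\xi^s-\mathbf e_I\|^2-\sigma_j\theta_s\in[-\tfrac12,\tfrac12].$$

With $\gamma_t=(1-\|\xi^t\|^2)/4$, expanding the square gives

$$\langle g^s,\xi^t\rangle-\gamma_t=\tfrac14\|\xi^s-\xi^t\|^2-\sigma_j\theta_s.\tag{2}$$

**Trunk.**

1. Chance uniformly chooses $j$ and then $\phi_{\le j}$, $d$, $a$ and a block of level $j$. Only Player 2 sees these. Player 2 either passes, with utility 0, or selects a bucket in the block. The selection specifies a subgame $S$.
2. Chance secretly and uniformly chooses $I\in[k]$ and one of three modes: *play*, *check* or *plan*.
3. In play and check modes, Player 1 sees $(S,I)$, cannot distinguish the two modes, and chooses *in* or *out*.
4. In plan mode, chance draws the remaining layouts uniformly. Player 1 is initially told only the mode. Player 1 then names $\omega_0\in\Omega_0$, sees $\phi_1$, names $\omega_1\in\Omega_1$, and so on through $\omega_r$. This plan *uses cell $t$ of $S$* if $\phi_j(\omega_{j-1})=(\mu,t)$ and bit $d$ of $\omega_j$ is $a$.
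5. In play mode, *in* publicly starts $S$, and *out* has utility 0.
6. In the other two modes, Player 2 sees $I$, but neither which of the two modes holds nor Player 1's actions. Player 2 chooses $\zeta\in\{\pm\frac12\}$. In check mode, the utility is $\zeta$ after *in* and 0 after *out*. In plan mode, it is $-\xi_I^t(\zeta+\gamma_t)$ if the plan uses cell $t$ of $S$, and 0 if it uses no cell of $S$.

The game has perfect recall and utilities in $[-1,1]$. Each subgame has $k$ root histories and $k+1=n$ root infostates. The width is at most $w/3\le W$. The public data do not depend on the tables.

### B.2 A Wrong Pointer Is Exploitable

Fix the tables and a strategy of Player 1. Run its plan on uniform layouts, and let $\pi_j$ be the probability that its first wrong pointer is $\omega_j$.

**Lemma 4** (*Mixing Cannot Pay for a Wrong Pointer.*) The strategy has exploitability at least

$$\frac{\sigma}{12k(r+1)\ell Q_r}\,\Pr(\omega_r\ne\omega_r^*).$$

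*Proof.* Suppose Player 2 has selected $S$. Let $p_I$ be the probability of *in* at $(S,I)$. Let $\nu_t$ be the probability, given $\phi_{\le j}$, that the plan uses cell $t$ of $S$. Put $\bar p=\sum_t\nu_t\xi^t$. After Player 2 optimizes the cell and the signs, the conditional utility is $\Psi_S/(3k)$, where

$$\Psi_S=\min_s\langle g^s,p\rangle-\tfrac12\|p-\bar p\|_1-\sum_t\nu_t\gamma_t.$$

We first show that $v=0$. Let Player 1 name the true pointers and take $p=\bar p$. For each $S$, this plan either uses no cell or surely uses one cell $t$ with $\theta_t=0$. In both cases $\Psi_S=0$, by (2) and the separation of the $\xi^s$. Hence $v\ge0$. Player 2 can pass, so $v=0$.

Against the given strategy, let Player 2 select the bucket of $\omega^*_{j-1}$ whenever that bucket is offered and $a$ differs from bit $d$ of $\omega_j^*$. Otherwise Player 2 passes. Given $j$, $\phi_{\le j}$ and $d$, a selection occurs with probability $1/(2Q_j)$.

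The cell $t^*$ of $\omega_{j-1}^*$ then has $\theta_{t^*}=1$. Since $|g_I^{t^*}|\le1/2$ and $\|\xi^s-\xi^t\|^2\le2$, equation (2) gives

$$\Psi_S\le\langle g^{t^*},\bar p\rangle-\sum_t\nu_t\gamma_t\le-\sigma_j\nu_{t^*}+\tfrac12\sum_{t\ne t^*}\nu_t.$$

Now average over the layouts and $d$. If the first error is at level $j$, the plan uses $t^*$ for at least one $d$. Thus $\mathbb E\nu_{t^*}\ge\pi_j/\ell$.

To use another cell, the plan needs $\omega_{j-1}\ne\omega_{j-1}^*$, with both pointers in the same bucket. The layout $\phi_j$ is independent of these two pointers, so they collide with probability at most $1/M_j$. Conditionally on level $j$, we obtain

$$3k\,\mathbb E[u\mid j]\le-\frac{\sigma_j\pi_j}{2\ell Q_j}+\frac1{4wQ_j^2}\sum_{i<j}\pi_i.\tag{3}$$

Summing over $j$ and applying (1),

$$3k(r+1)\,\mathbb Eu\le-\sum_i\frac{\sigma_i\pi_i}{4\ell Q_i}\le-\frac{\sigma}{4\ell Q_r}\sum_i\pi_i.$$

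Finally, $\sum_i\pi_i\ge\Pr(\omega_r\ne\omega_r^*)$. ∎

### B.3 Short Flows Do Not Reveal the Last Pointer

The next lemma is a standard pointer-chasing argument in the tradition of Nisan and Wigderson (1993). We prove the version we need.

**Lemma 5** (*Each Sweep Advances One Pointer.*) If all table entries are independent and uniform, every $(r,b)$-flow scheme has $\Pr(\omega_r\ne\omega_r^*)\ge1/4$.

*Proof.* Condition on the seed, on the layouts $\phi_{\le r}$, and on all tables except $T_j:=T_{\phi_{\le j}}$ for $0\le j\le r$. Regard the subgames whose utilities depend on $T_j$ as party $j$. For $j\ge1$, this party sends $2\ell M_jb$ bits per sweep. Every flow not sent by a party is determined by earlier flows.

Let $\Pi_s$ be the flows of the first $s$ sweeps. Fixing $\Pi_s$ imposes a separate condition on each $T_j$, so the tables are independent given $\Pi_s$. In each sweep, therefore, only party $j$'s own message adds information about $T_j$. By the chain rule and the independence of the entries,

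$$\sum_{\omega\in\Omega_{j-1}}\mathrm I(T_j(\omega);\Pi_j)\le \mathrm I(T_j;\Pi_j)\le2r\ell M_jb=\frac{|\Omega_{j-1}|}{8r^2}.$$

Let $\tau_j(\omega)$ be the total variation distance between the law of $T_j(\omega)$ given $\Pi_j$ and the uniform law. By Pinsker's and Jensen's inequalities, the average of $\mathbb E\tau_j(\omega)$ over $\omega$ is at most $1/(4r)$.

Let $\chi_j$ be the expected distance from uniform of the law of $\omega_j^*$ given $\Pi_j$. Then $\chi_0=0$. Given $\Pi_j$, the pointer $\omega_{j-1}^*$ is independent of $T_j$. Convexity of the distance gives $\chi_j\le\mathbb E\tau_j(\omega_{j-1}^*)$.

The function $\tau_j$ is determined by $\Pi_{j-1}$ and party $j$'s next message. It is therefore independent of $\omega^*_{j-1}$ given $\Pi_{j-1}$. Since $0\le\tau_j\le1$, replacing that pointer by a uniform one changes the expectation by at most $\chi_{j-1}$. Hence

$$\chi_j\le\chi_{j-1}+\frac1{4r}.$$

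Thus $\chi_r\le1/4$. The pointer $\omega_r^*$ has two possible values, so any guess based on $\Pi_r$ and independent randomness succeeds with probability at most $3/4$. The plan belongs to the trunk, so $\omega_r$ is such a guess. ∎

*Proof of Theorem 1.* Average Lemma 4 over the tables and apply Lemma 5. For some choice of tables, the expected exploitability is at least

$$\frac{\sigma}{48k(r+1)\ell Q_r}\ge\frac{c\,\sigma\rho^{1-2^{1-r}}}{r^2\ell^2}.$$

The first bound follows from $\rho\ge\frac12\min\{1,W\sigma\}$ and $\sigma\ge c\delta/(r^3\ell)^2$.

For the second bound, take all $Q_j=1$ and $w=\lceil(r+1)\ell/\sigma\rceil$, and let Player 2 choose the level. The pointers still fit in $\ell$ bits for large $C_0$. The proofs of $v=0$, inequality (3) and Lemma 5 are unchanged. Choosing the level with the largest $\pi_j$ in (3) gives

$$3k\,\mathbb Eu\le-\frac{\sigma}{4(r+1)\ell}\sum_i\pi_i.$$

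Some game therefore has expected exploitability at least $c\sigma/(r\ell)$, which gives the claim. ∎

### B.4 Choosing the Norms

*Proof of Lemma 2.* The sum to be bounded is continuous and convex in $(H_S)$, and the permitted matrices form a compact convex set. By the minimax theorem, it suffices to bound its expectation under an arbitrary distribution on $\mathcal U\times\mathcal V$, with matrices chosen for that distribution. Only the marginals matter, so take $U$ and $V$ independent.

Fix $S$ and define

$$A=\mathbb E\,U_SU_S^\top+\eta^2\mathrm{Id},\qquad B=\mathbb E\,V_SV_S^\top+\eta^2\mathrm{Id},$$

$$G=(A^{1/2}BA^{1/2})^{1/2},\qquad H_S=A^{-1/2}GA^{-1/2}.$$

This is the familiar optimizer in the variational formula for fidelity (Alberti, 1983). It satisfies $H_SAH_S=B$. If $e$ is a unit eigenvector of $H_S$ with eigenvalue $\lambda$, then $\lambda^2e^\top Ae=e^\top Be$. Both quadratic forms lie in $[\eta^2,n+1]$, so $\lambda$ lies in the permitted interval.

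Moreover,

$$\operatorname{tr}(H_SA)=\operatorname{tr}(H_S^{-1}B)=\operatorname{tr}G\le\sqrt{n\operatorname{tr}(AB)},$$

$$\operatorname{tr}(AB)\le\mathbb E\langle U_S,V_S\rangle^2+3n\eta^2\le n\big(\mathbb E|\langle U_S,V_S\rangle|+3\eta^2\big).$$

The expectation of the sum is thus at most $2n\sum_Sm_S(\mathbb E|\langle U_S,V_S\rangle|+3\eta^2)^{1/2}$. The Cauchy–Schwarz inequality finishes the proof. ∎

### B.5 From Certificates to Strategies

Write trunk strategies $x,y$ in sequence form (von Stengel, 1996). The payoff $u_0(x,y)$ from terminal histories in the trunk is bilinear. The players' own probabilities of playing to their root infostates are vectors $p_S(x)$ and $q_S(y)$, linear in $x$ and $y$. The subgames are disjoint, so

$$\sum_Sp_S(x)^\top K_S\,q_S(y)\le1.\tag{4}$$

We drop the subscript when $S$ is fixed. A *certificate* is a pair $U=(p,\beta)$ with $p\ge0$ and $\beta\ge-K^\top p$, for which some policy $P_1$ in $S$ satisfies

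$$\sum_{h\in J}P_{env}(h)\,p_{I(h)}\,u(h;P_1,P_2)\ge\beta_J\qquad\text{for all }J\text{ and }P_2.$$

Here $u(h;P_1,P_2)$ is the expected utility from the root history $h$. We call $P_1$ a *witness*. Every certificate has $|\beta|\le K^\top p$. In sequence form with root weights $p$, the defining conditions are linear and homogeneous. The certificates therefore form a polyhedral cone $\mathcal C_S$.

Bounded utilities give the following rule, in which the witness is unchanged:

$$(p',\beta')\in\mathcal C_S,\quad p\ge0,\quad\beta\le\beta'-K^\top|p-p'|
\quad\Longrightarrow\quad
\big(p,\max\{\beta,-K^\top p\}\big)\in\mathcal C_S.\tag{5}$$

We can thus round a certificate by rounding $p$, lowering and rounding $\beta$, and taking the maximum in (5).

Define the polytopes

$$\mathcal X=\{(x,(\beta_S)):|\beta_S|\le K_S^\top p_S(x)\},\qquad
\mathcal Y=\{(y,(\alpha_S)):|\alpha_S|\le K_Sq_S(y)\}.$$

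For $X\in\mathcal X$ and $Y\in\mathcal Y$, write $U_S=(p_S,\beta_S)$, $V_S=(\alpha_S,q_S)$ and $[U,V]=\alpha\cdot p-\beta\cdot q$. Set

$$L(X)=\min_y\Big(u_0(x,y)+\sum_S\beta_S\cdot q_S(y)\Big),\qquad
D(Y)=\max_x\Big(u_0(x,y)+\sum_S\alpha_S\cdot p_S(x)\Big).$$

These definitions imply

$$\sum_S[U_S,V_S]\le D(Y)-L(X).\tag{6}$$

Fix an optimal strategy of Player 1, and let each $\beta_J$ be its exact guarantee below $J$. Player 2 can optimize separately below each $J$. This gives $X^*\in\mathcal X$ with $L(X^*)=v$ and $U_S^*\in\mathcal C_S$ for every $S$.

Let $\mathcal P_S$ be the finite set of certificates emitted by $S$ so far. Call $Y$ *admissible* if $[P,V_S]\ge0$ for all $S$ and all $P\in\mathcal P_S$.

**Lemma 6** (*Emitted Certificates Give a Strategy.*) Admissible points exist, and the scheme can output a strategy that guarantees $\underline v:=\min\{D(Y):Y\text{ admissible}\}$.

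*Proof.* For $U_S'=(p_S',\beta_S')\in\operatorname{cone}\mathcal P_S$, consider

$$u_0(x,y)+\sum_S\big(\alpha_S\cdot p_S(x)-[U_S',V_S]\big).$$

Its supremum over $(x,U')$ is $D(Y)$ if $Y$ is admissible, and $+\infty$ otherwise. Its minimum over $Y\in\mathcal Y$ is

$$\min_y\Big(u_0(x,y)+\sum_Sq_S(y)\cdot\big(\beta_S'-K_S^\top|p_S(x)-p_S'|\big)\Big).$$

By (5), playing $x$ and then witnesses of the $U'_S$ guarantees this amount, which is therefore at most $v$. By linear programming duality, its maximum over $(x,U')$ is attained and equals $\underline v$. A maximizer is determined by public data, and each subgame supplies its own witness. ∎

Call the emitted certificates *$\Delta$-accurate* if there is a public number $\bar v\in[v,\infty]$ such that

$$\sum_S[U_S^*,V_S]_-\le\Delta\qquad\text{for every admissible }Y\text{ with }D(Y)\le\bar v.\tag{7}$$

The minimizer in Lemma 6 has $D(Y)=\underline v\le v\le\bar v$. Applying (6) and (7) to it gives

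$$\underline v\ge v-\Delta.\tag{8}$$

Thus $\Delta$-accurate certificates give exploitability at most $\Delta$.

We use the following theorem of Bronshteyn and Ivanov (1975).

**(BI)** For $d\ge1$ and $\eta\in(0,1)$, every nonempty compact convex subset of $[-2,2]^d$ contains $O_d(\eta^{-(d-1)/2})$ points whose convex hull is within Hausdorff distance $\eta$ of it.

From now on, $\eta\in(0,1/2]$.

### B.6 The First Sweep

**Lemma 7** (*The First Error Does Not Depend on Width.*) One sweep with $C\eta^{-(n-2)/2}\log^{n-1}(1/\eta)$ bits per subgame gives $C\eta$-accurate certificates.

*Proof.* Fix $S$. For $p\ge0$, join $I,I'\in\operatorname{supp}p$ if, for some $J$, the numbers $K(I,J)p_I$ and $K(I',J)p_{I'}$ are positive and within a factor $1/\eta$ of each other. Call a nonzero $p$ *linked* if this graph is connected.

*Linked vectors.* Scale a linked $p$ so that its first nonzero coordinate is 1. There are at most $C$ choices of its support, a spanning tree, and an index $J$ for each tree edge. Given these choices, every other nonzero coordinate lies within a factor $\eta^{-n}$ of a number determined by $K$. There are at most $n-2$ such coordinates. Hence a public list of $C\log^{n-2}(1/\eta)$ vectors contains, for every scaled linked $p$, a vector $\bar p$ with $\bar p\le p\le2\bar p$.

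For each $\bar p$, consider the certificates with $\bar p\le p\le2\bar p$ whose first nonzero coordinate is 1. Use the coordinates $p_I/\bar p_I$ and $\beta_J/(K^\top\bar p)_J$. Omit the fixed coordinate, and omit those with zero denominator, whose numerators vanish. This is a compact convex subset of $[-2,2]^d$ with $d\le n-1$.

Apply (BI), round the resulting points by (5) to precision $O(\eta)$ in these coordinates, and emit them. Each point takes $O(\log(1/\eta))$ bits, which gives the stated total.

By homogeneity, every certificate $U$ with linked $p$ now has an approximation $(\tilde p,\tilde\beta)\in\operatorname{cone}\mathcal P_S$ with

$$|p-\tilde p|\le C\eta p,\qquad|\beta-\tilde\beta|\le C\eta K^\top p.$$

If $V$ comes from an admissible $Y$, it pairs nonnegatively with this approximation. Since $|\alpha|\le Kq$, we get

$$[U,V]\ge-C\eta\,p^\top Kq.\tag{9}$$

*General vectors.* For any certificate, write $p=\sum_Ap^A$, where $p^A$ is the restriction of $p$ to a component $A$ of its graph. Each $p^A$ is linked. By (5), $U^A=(p^A,\beta^A)$ is a certificate, where

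$$\beta^A=\max\{\beta-K^\top(p-p^A),\,-K^\top p^A\}.$$

Fix $J$, and consider the component containing the largest term $K(I,J)p_I$. The terms outside that component total at most $n\eta(K^\top p)_J$. Use the first entry of the maximum for this component and the second entry for the others. This gives

$$\sum_A\beta^A\ge\beta-2n\eta K^\top p.$$

Therefore $[U,V]\ge\sum_A[U^A,V]-2n\eta\,p^\top Kq$, and (9) holds for all certificates with a larger constant. Apply it to each $U^*_S$ and sum using (4). This proves (7) with $\bar v=\infty$. ∎

### B.7 Later Sweeps

**Lemma 8** (*A Sweep Takes a Square Root.*) Suppose the certificates are $\Delta$-accurate for a public $\Delta$, and $W<\infty$. One more sweep with $C\eta^{-(n-2)/2}\log(1/\eta)$ bits per subgame makes them $\Delta'$-accurate, where

$$\Delta'=C\eta\sqrt{W(\Delta+W\eta^2)}.$$

*Proof.* *The remaining candidates.* Put $\bar v'=\min\{\bar v,\underline v+\Delta\}$. By (8), $\bar v'\ge v$. Let $\mathcal Y'$ consist of the currently admissible $Y$ with $D(Y)\le\bar v'$. Let $\mathcal X'$ consist of the $X\in\mathcal X$ such that

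$$L(X)\ge\underline v\qquad\text{and}\qquad\sum_S[U_S,V_S]_-\le\Delta\ \text{ for all }Y\in\mathcal Y'.$$

Both sets are public, compact and nonempty, and $X^*\in\mathcal X'$. On $\mathcal X'\times\mathcal Y'$, inequality (6) gives $\sum_S[U_S,V_S]\le\Delta$. Since $|t|=t+2t_-$,

$$\sum_S\big|[U_S,V_S]\big|\le3\Delta.$$

For the rest of the proof, use the coordinates $U_S=(p_S,-\beta_S/m_S)$ and $V_S=(\alpha_S/m_S,q_S)$. The pairing becomes $m_S\langle U_S,V_S\rangle$, and both squared norms are at most $n$. Lemma 2, applied with $3\Delta$, supplies public matrices $H_S$. Write $\|U\|_H^2=U^\top HU$.

*The new flow.* Fix $S$ and choose coordinates orthonormal for $H=H_S$. Intersect $\mathcal C_S$ with each facet of the cube $[-1,1]^{n_S}$, and apply (BI) to each nonempty intersection. Points on these facets have norm at least 1. We obtain $C\eta^{-(n-2)/2}$ certificates $P_i$ such that every $U\in\mathcal C_S$ has an approximation $\tilde U=\sum_i\lambda_iP_i$, with $\lambda_i\ge0$ and

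$$\|U-\tilde U\|_H\le\eta\|U\|_H.$$

Return to the coordinates $(p,-\beta/m_S)$. A nonzero certificate has $p\ne0$, so we may scale each $P_i$ to have $\|p\|_1=1$. Round it by (5) to a certificate within Euclidean distance $\eta^2$, and emit it using $O(\log(1/\eta))$ bits.

The eigenvalue bounds on $H$ give

$$\sum_i\lambda_i=\|\tilde p\|_1\le C\eta^{-1/2}\|U\|_H.$$

They also show that rounding moves each $P_i$ by at most $C\eta^{3/2}$ in the $H$-norm. Thus every $U\in\mathcal C_S$ is within $H$-distance $C\eta\|U\|_H$ of the cone of emitted certificates.

*The new error.* Suppose $Y$ is admissible after this sweep and $D(Y)\le\bar v'$. Then $Y\in\mathcal Y'$, and $V_S$ pairs nonnegatively with the approximation of $U_S^*$. Hence

$$\sum_S[U_S^*,V_S]_-\le C\eta\sum_Sm_S\|U_S^*\|_{H_S}\|V_S\|_{H_S^{-1}}\le C\eta\sqrt{W(\Delta+W\eta^2)}.$$

The last step uses $2st\le s^2+t^2$ and Lemma 2. This is (7) with $\bar v'$. ∎

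*Proof of Theorem 3.* Take $\eta=C_1\delta\log^4b$, with $C_1$ large enough that the flows of Lemmas 7 and 8 fit in $b$ bits whenever $\eta\le1/2$. If $\eta>1/2$, then $b$ is bounded in terms of $n$, and the claim is trivial because $\Lambda\ge\delta^2$.

If $W\eta\ge1$, use Lemma 7 alone. Otherwise, we claim that the certificates after sweep $j$ are $\Delta_j$-accurate, where

$$\Delta_j=C_2\,\eta\,(W\eta)^{1-2^{1-j}}$$

and $C_2\ge1$ is a large constant. Lemma 7 gives the case $j=1$. Since $\Delta_j\ge W\eta^2$, Lemma 8 gives the next sweep an accuracy of

$$C\eta\sqrt{2W\Delta_j}=C\sqrt{2C_2}\;\eta\,(W\eta)^{1-2^{-j}}\le\Delta_{j+1},$$

provided $C_2\ge2C^2$. In both cases, Lemma 6 and (8) give exploitability at most

$$C\eta\min\{1,W\eta\}^{1-2^{1-r}}\le C\Lambda\log^8b.\qquad∎$$
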